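\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\mathrm{i}}

\title{The Cost of Gearhart--Koshy Acceleration without Step Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

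\begin{abstract}
The Gearhart--Koshy line search for cyclic projections onto $n$ affine subspaces can be carried out using either a feasible point or, as Tam showed, the lengths of the steps inside a sweep. We determine what is lost when only the end points of sweeps are available. Suppose a sweep contracts the error by $1-\gamma$. If $N\geq5$ and $\gamma N^{1+2/n}$ is below an absolute constant, then the best factor within which $N$ sweeps can match the error of one Gearhart--Koshy step, over all instances and dimensions, is of order $(\gamma N^{1+2/n})^{-1/2}$. The lower bound covers adaptive randomised methods, and the constants do not depend on $n$. Thus, as $\gamma\to0$, imitating a single step within a fixed factor takes order $\gamma^{-n/(n+2)}$ sweeps in the worst case.
\end{abstract}

\noindent\textbf{Keywords:} cyclic projections, acceleration schemes, oracle complexity, Krylov subspaces

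\section{Introduction}
Let $n\geq2$, and let $M_1,\dots,M_n$ be affine subspaces of $\R^d$ whose intersection $M$ is nonempty. We wish to compute the point of $M$ nearest to a given $x_0$. After a translation, $x_0=0$ and the solution is
\[
 x^*:=P_M(0).
\]
Write $Q_0:=I$ and $Q_i:=P_{M_i}\cdots P_{M_1}$. The method of cyclic projections iterates $Q:=Q_n$, and we call one evaluation of $Q$ a \emph{sweep}. Primes denote parallel linear subspaces and linear parts. An instance has \emph{gap} $\gamma\in(0,1]$ if
\[
 \|Q'z\|\leq(1-\gamma)\|z\|\quad\forall z\in(M')^\perp.
\]
When $n=2$, the largest such $\gamma$ is $1-\cos\theta$, where $\theta$ is the Friedrichs angle.

Gearhart \& Koshy \cite{GK} (see also \cite{BDHP}) replace $Q(x_k)$ by the point $x_{k+1}=x_k+t_k(Q(x_k)-x_k)$ which is nearest to $x^*$. Although $x^*$ is unknown, $t_k$ can be computed in two ways.

\begin{theorem}[{Gearhart--Koshy \cite{GK}, Tam \cite[Sections~3--4]{Tam}}]
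Let $m\in M$ and denote $\Delta(x):=\sum_{i=1}^n\|Q_{i-1}(x)-Q_i(x)\|^2$. If $Q(x_k)\neq x_k$, then
\begin{equation}\label{eq:tk}
 t_k=\frac{\langle x_k-Q(x_k),x_k-m\rangle}{\|x_k-Q(x_k)\|^2}
 =\frac12+\frac{\Delta(x_k)}{2\|x_k-Q(x_k)\|^2}.
\end{equation}
\end{theorem}

The second expression is Tam's. An equivalent step size for cutters appears in \cite{CC}. Rieger \cite{R} subsequently used $\Delta$ to search over all previous iterates at once. To describe the outcome, set
\[
 r:=Q(0),\qquad \K_k:=\spn\{r,Q'r,\dots,(Q')^{k-1}r\},\qquad E_k:=\dist(x^*,\K_k).
\]

\begin{theorem}[{Hegland--Rieger \cite[Theorem~11]{HR}}]\label{th:HR}
The point of $\K_k$ nearest to $x^*$ can be computed from $k$ sweeps and the corresponding $k$ values of $\Delta$.
\end{theorem}

The Gearhart--Koshy iterate $x_k$ lies in $\K_k$ and its error is nonincreasing in $k$, so
\begin{equation}\label{eq:sandwich}
 E_k\leq\|x_k-x^*\|\leq\|x_1-x^*\|=E_1\quad\forall k\geq1.
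\end{equation}

The first expression in \eqref{eq:tk} treats $Q$ as a black box but needs a feasible point. The second needs no feasible point but looks inside the sweep. It is natural to ask for a procedure with neither requirement, even one which is approximate or spends additional sweeps.

\begin{definition}
A \emph{sweep method} with $N$ sweeps evaluates $Q$ at $N$ points of $\R^d$ and then returns a point $y$. Each of these $N+1$ points is a measurable function of the earlier answers and of a random seed. The method may depend on $n$, $N$, $d$ and $\gamma$.
\end{definition}

This class contains GMRES for $x=Q(x)$, Anderson acceleration, the vector extrapolation methods of \cite{Sidi}, and fixed polynomial accelerations of $Q$.

In this work, we show that no sweep method can replace \eqref{eq:tk} cheaply, and we find the order of the cost. Throughout, denote
\[
 \nu:=1+\frac2n.
\]
If $\varepsilon\in(0,1]$ and $\gamma N^\nu/\varepsilon^2$ is below an absolute constant then, in a suitable high dimension, every method with $N$ sweeps has an instance with gap $\gamma$ of the following kind. One Gearhart--Koshy step multiplies the error by at most $\varepsilon$ whereas, with probability at least $1/3$, the method fails to reduce it by more than one percent (Theorem~\ref{th:lower}). Conversely, for $N\geq5$, an explicit sweep method always comes within a factor $9(\gamma N^\nu)^{-1/2}$ of $E_{\lfloor N/2\rfloor}$ (Theorem~\ref{th:upper}). The two bounds agree up to absolute constants (Corollary~\ref{cor:main}). We also show that $\Delta$ is an almost complete substitute for a feasible point $m$. On randomly rotated high-dimensional copies of any instance, a sweep method which knows $m$ gains at most a factor of about $\sqrt2$, in root mean square error, over the better of $m$ itself and the point in Theorem~\ref{th:HR} (Theorem~\ref{th:feasible}). These comparisons are made instance by instance; they do not say that the Gearhart--Koshy scheme is fast on every instance.

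The classical lower bounds for linear equations \cite{N} use instances on which the whole Krylov space is far from the solution. The line search is ineffective there too, so those instances cannot separate it from sweep methods. In ours, the solution lies almost on the first search line, and only its position along the line is hidden. For symmetric operators, the uncertainty in this position is described by Gauss and Gauss--Radau quadrature \cite{GM}, and our rank-one perturbation is modelled on the latter. For two subspaces, worst-case errors under different forms of access to the Douglas--Rachford operator were recently compared in \cite{Ex}. To treat randomised methods, we adapt the block Krylov reduction and the Wishart comparison of Chewi et al.\ \cite{CDLLN}. The exponent $\nu$ comes from the corner of the region filled by numerical ranges of products of projectors, which was identified in \cite{SNWKJ}.

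The paper is organised as follows. Section~\ref{s:prelim} gathers tools from approximation theory and probability, and Section~\ref{s:real} constructs sweeps with a prescribed linear part. The main bounds are proved in Section~\ref{s:main}. Section~\ref{s:feasible} concerns methods which know a feasible point, Section~\ref{s:sym} treats the symmetrised schemes of \cite{Tam}, and Section~\ref{s:example} gives an explicit example.

\section{Preliminaries}\label{s:prelim}
Denote $A:=I-Q'$. Then $Q(x)=Q'x+r$ and $r=Ax^*$, from which
\begin{equation}\label{eq:krylov}
 x^*-\K_k=\{p(Q')x^*:p\text{ a real polynomial},\ \deg p\leq k,\ p(1)=1\}.
\end{equation}
The subspace $(M')^\perp$ is invariant under $Q'$ and contains $x^*$, hence it contains every $\K_k$. If the instance has gap $\gamma$, then
\begin{equation}\label{eq:coercive}
 \langle Az,z\rangle\geq\gamma\|z\|^2\quad\forall z\in(M')^\perp.
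\end{equation}

Let $\zeta:=e^{2\pi\im/n}$, let $\Pi$ be the convex hull of $1,\zeta,\dots,\zeta^{n-1}$, and let $\Omega:=\{\omega^n:\omega\in\Pi\}$. When $n=2$, these sets are $[-1,1]$ and $[0,1]$. Let $\Psi$ map $\{|w|>1\}$ conformally onto $\C\setminus\Pi$ with $\Psi(w)/w\to\kappa>0$ at infinity. It extends continuously to the unit circle. By symmetry and the exterior Schwarz--Christoffel formula \cite{DT},
\[
 \Psi(1)=1,\qquad \Psi(\zeta w)=\zeta\Psi(w),\qquad \frac{d\Psi}{dw}=\kappa(1-w^{-n})^{2/n}.
\]
The capacity $\kappa$ lies in $[1/2,1]$, since $\Pi$ lies in the unit disc and either equals $[-1,1]$ or contains a disc of radius $1/2$. Integration gives
\[
 \Psi(e^{s/n})=1+\frac\kappa n\int_0^s\bigl(2\sinh(v/2)\bigr)^{2/n}\,dv\quad\forall s\geq0.
\]
For $v\in[0,1]$, we have $v\leq2\sinh(v/2)\leq1.05v$. Hence $n(\Psi(e^{s/n})-1)$ lies between $s^\nu/4$ and $1.05s^\nu$ when $s\leq1$, and so
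\begin{equation}\label{eq:corner}
 1+\tfrac14s^\nu\leq\Psi(e^{s/n})^n\leq1+2s^\nu\quad\forall s\in[0,1].
\end{equation}
Our lower bound uses the following weighted form of the Bernstein--Walsh inequality.

\begin{lemma}\label{l:BW}
Let $K\geq1$ and let $p$ be a polynomial of degree at most $K$ with $|p(z)|\leq1+K^\nu|z-1|$ on $\Omega$. Then $|p(z)|\leq33$ for all $z\in[1,1+K^{-\nu}/4]$.
\end{lemma}
\begin{proof}
Since $\operatorname{Re}(1-w^{-n})\geq0$ for $|w|\geq1$, the function
\[
 \varphi(w):=\frac{p(\Psi(w)^n)}{w^{nK}\bigl(1+K(1-w^{-n})\bigr)^2}
\]
is holomorphic for $|w|>1$, and is bounded and continuous for $|w|\geq1$. Let $w=e^{\im t/n}$ with $|t|\leq\pi$. Integrating along the circle gives $|\Psi(w)^n-1|\leq n|\Psi(w)-1|\leq|t|^\nu$. The numerator therefore has modulus at most $2+K^2t^2$, and the denominator has modulus at least $1+4K^2t^2/\pi^2$. As $\varphi(\zeta w)=\varphi(w)$, the maximum principle yields $|\varphi|\leq3$. By \eqref{eq:corner}, each $z$ in the stated interval equals $\Psi(e^{s/n})^n$ for some $s\in[0,1/K]$. There the denominator is at most $4e$, so $|p(z)|\leq12e<33$.
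\end{proof}

The upper bound uses the \emph{Faber polynomials} $F_j$ of $\Pi$, that is, the polynomial parts of $(\Psi^{-1})^j$ at infinity. Convexity of $\Pi$ has the following consequences.

\begin{proposition}[Properties of Faber polynomials]\label{p:faber}
Let $j\geq1$.
\begin{enumerate}[(a)]
\item $|F_j(\Psi(w))-w^j|\leq1$ whenever $|w|>1$.
\item $\|F_j(Z)\|\leq2$ for every complex matrix $Z$ whose numerical range lies in $\Pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite{KP} for (a) and \cite{B} for (b). When $n=2$, both are immediate because $F_j$ is twice the Chebyshev polynomial.
\end{proof}

The last tool is a variant of the reduction in \cite{CDLLN} with one distinguished vector.

\begin{lemma}\label{l:sim}
Let $T$ be a linear operator on $\R^d$, let $\xi_0\in\R^d$, and let $O$ be a uniformly random orthogonal matrix. Consider a randomised method which is given $O\xi_0$, applies $OTO^\top$ to $N$ adaptively chosen vectors, and returns $y$. Then $(O,y)$ can be coupled with independent standard Gaussian vectors $\xi_1,\dots,\xi_{N+1}$ so that the following hold.
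\begin{enumerate}[(a)]
\item $O^\top y$ lies in the span of the vectors $T^i\xi_l$, where $0\leq i\leq N$ and $0\leq l\leq N+1$.
\item $y$ is obtained from the Gram matrix $\Gamma$ of these vectors, and from independent randomness, by a rule which does not depend on $(T,\xi_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We sample $O$ gradually. At each stage it has been specified on a subspace $U$ and, given the past, it is uniform among the orthogonal extensions. To evaluate $O$ at a vector outside $U$, normalise the component of that vector in $U^\perp$ and send it to a uniform unit vector of $(OU)^\perp$. To evaluate $O^\top$ at a vector outside $OU$, normalise its component in $(OU)^\perp$ and send it to a uniform unit vector of $U^\perp$. Each operation enlarges $U$ and preserves the stated conditional law.

Begin by evaluating $O$ at $\xi_0$. Answer the $l$th query by evaluating $O^\top$, applying $T$ and evaluating $O$, where the uniform unit vector of $U^\perp$ is taken to be $P_{U^\perp}\xi_l/\|P_{U^\perp}\xi_l\|$. Finally, evaluate $O^\top$ at $y$ using $\xi_{N+1}$. By induction, after $l$ queries, $U$ is spanned by linear combinations of the vectors $T^i\xi_{l'}$ with $i,l'\leq l$. This gives (a). If we store these combinations by their coefficients, then every operation requires only entries of $\Gamma$ and vectors in $OU$ or supplied by the method. This gives (b).
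\end{proof}

We will apply the lemma to a direct sum of $J$ copies of an operator on $\R^{d_0}$, with $\xi_0$ in the first copy. In this situation, set $q:=(N+1)d_0$, let $\eta_s\in\R^q$ collect the components of $\xi_1,\dots,\xi_{N+1}$ in the $s$th copy, and denote
\begin{equation}\label{eq:wishart}
 \Sigma:=\sum_{s=1}^J\eta_s\eta_s^\top.
\end{equation}
The vectors $\eta_1,\dots,\eta_J$ are independent and standard Gaussian.

\section{Sweeps with Prescribed Linear Part}\label{s:real}
In this section, we build the operator which will conceal the step size. We first need a way to recognise that a matrix comes from $n$ subspaces.

\begin{definition}
Let $B$ be a linear operator on a Euclidean space $Y$ and let $\delta\in[0,1]$. We write $B\in\Cl_n(\delta)$ if there are a linear isometry $V$ from $Y$ into a Euclidean space $X$ and linear subspaces $L_1,\dots,L_{n-1}\subseteq X$ such that $W:=P_{L_{n-1}}\cdots P_{L_1}$ satisfies
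\[
 B=V^\top WV\quad\text{and}\quad\|W^\top V\|^2\leq1-\delta.
\]
\end{definition}

With $L_n:=\range V$, the sweep through $L_1,\dots,L_n$ is $T=VV^\top W$. It satisfies
\begin{equation}\label{eq:dilation}
 \|T\|^2\leq1-\delta,\qquad TV=VB,\qquad (T^\top)^jV=W^\top V(B^\top)^{j-1}\quad\forall j\geq1.
\end{equation}
For a symmetric operator $0\leq G\leq I$ on $Y$, we use the standard two-subspace model \cite{H}
\[
 L(G):=\{(G^{1/2}x,(I-G)^{1/2}x):x\in Y\}\subseteq Y\times Y.
\]

\begin{proposition}\label{p:class}
The following assertions hold.
\begin{enumerate}[(a)]
\item $\Cl_n(\delta)$ is closed under finite direct sums. If $B_1\in\Cl_n(\delta_1)$ and $B_2\in\Cl_n(\delta_2)$ act on the same space and $t\in[0,1]$, then $tB_1+(1-t)B_2\in\Cl_n(t\delta_1+(1-t)\delta_2)$.
\item Every symmetric $G$ with $0\leq G\leq(1-\delta)I$ belongs to $\Cl_n(\delta)$.
\item If $z\in\Omega$, then multiplication by $z$ on $\C=\R^2$ belongs to $\Cl_n(0)$.
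\item If $n\geq3$ and $\|C\|\leq1$, then $C/8\in\Cl_n(1/2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a):~Take Cartesian products of the corresponding subspaces, together with $V:=V_1\oplus V_2$ for the first claim and $Vx:=(\sqrt t\,V_1x,\sqrt{1-t}\,V_2x)$ for the second.

(b):~Take $Vx:=(x,0)$ and $L_1=\dots=L_{n-1}:=L(G)$. Then $V^\top WV=G$ and $\|W^\top V\|^2=\|G\|$.

(c):~Write $z=\omega^n$ and $\omega=\sum_{j=0}^{n-1}a_j\zeta^j$ with $a_j\geq0$ and $\sum_ja_j=1$. The unit vectors $v_l:=(\sqrt{a_j}\,\zeta^{-lj})_j\in\C^n$ satisfy $v_n=v_0$, and the projection of $v_{l-1}$ onto $\C v_l$ is $\omega v_l$. Take $Vx:=xv_0$ and $L_l:=\C v_l$, regarded as real subspaces.

(d):~Define isometries from $Y$ into $Y^4$ by
\[
 Vx:=\frac{(x,x,0,0)}{\sqrt2},\quad V_1x:=\frac{(0,x,x,0)}{\sqrt2},\quad V_2x:=\frac{(Cx,0,x,(I-C^\top C)^{1/2}x)}{\sqrt2}.
\]
Take $L_1:=\range V_1$ and $L_2=\dots=L_{n-1}:=\range V_2$. Since $V_1^\top V=V_2^\top V_1=I/2$ and $V^\top V_2=C/2$, we obtain $V^\top WV=C/8$ and $\|W^\top V\|\leq1/4$.
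\end{proof}

A sweep method cannot apply the transpose of $Q'$, but it can learn something about it. Indeed, for a Gaussian query $\xi$, the observable $\langle(Q')^ir,(Q')^j\xi\rangle$ has variance $\|(Q'^\top)^j(Q')^ir\|^2$. This is why the next lemma involves mixed powers, and why its proof uses non-normal matrices.

\begin{lemma}\label{l:block}
Let $N\geq1$, $\beta:=(2N)^{-\nu}/5$ and $\mu\in[1-\beta,1]$. Then there exist $B\in\Cl_n(\beta/2)$ and vectors $f,g$ of norm at most $60$ such that
\[
 \langle(B^\top)^jB^if,g\rangle=\mu^{i+j}\quad\forall i,j\in\{0,\dots,N\}.
\]
\end{lemma}
\begin{proof}
Set $K:=2N$ and let $\mathcal B$ be the set of $2\times2$ matrices in $\Cl_n(\beta/2)$. Given a real array $(c_{ij})_{0\leq i,j\leq N}$, denote
\[
 \Phi(B):=\sum_{i,j}c_{ij}(B^\top)^jB^i,\qquad \ell:=\sup_{B\in\mathcal B}\|\Phi(B)\|,\qquad p(z):=\sum_{i,j}c_{ij}\bigl((1-\beta)z\bigr)^{i+j}.
\]
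We claim that
\begin{equation}\label{eq:claim}
 |p(z)|\leq80\ell\,(1+K^\nu|z-1|)\quad\forall z\in\Omega.
\end{equation}
If $n=2$, then $(1-\beta)zI\in\mathcal B$ by Proposition~\ref{p:class}(b), so $|p(z)|\leq\ell$. Suppose $n\geq3$ and write $(1-\beta)z=a+\im b$. As $p$ has real coefficients, we may assume $b\geq0$. Set
\[
 s:=\frac\beta{16},\qquad \hat b:=\sqrt{b^2+s^2},\qquad
 B:=\begin{pmatrix}a+s&-\hat b\\ \hat b&a-s\end{pmatrix},\qquad
 h:=\begin{pmatrix}\hat b\\ s-\im b\end{pmatrix}.
\]
The matrix $B$ differs from multiplication by $(1-\beta)z$ by a matrix of norm at most $2s=\beta/8$. Hence $B\in\mathcal B$ by Proposition~\ref{p:class}(a), (c) and (d). Direct calculation shows that $Bh=(a+\im b)h$, $\|h\|^2=2\hat b^2$ and $|h^\top h|=2s\hat b$, where the transpose is taken without conjugation. Thus $h^\top\Phi(B)h=p(z)\,h^\top h$, which implies
\[
 |p(z)|\leq\frac{\hat b}{s}\,\ell\leq\Bigl(1+\frac bs\Bigr)\ell\leq(1+80K^\nu|z-1|)\,\ell.
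\]
This establishes \eqref{eq:claim}.

Since $1\leq\mu/(1-\beta)\leq1+K^{-\nu}/4$, Lemma~\ref{l:BW} now gives
\begin{equation}\label{eq:support}
 \Bigl|\sum_{i,j}c_{ij}\mu^{i+j}\Bigr|\leq2640\,\ell.
\end{equation}
Let $\mathcal S$ be the convex hull of the arrays $(\langle(B^\top)^jB^if,g\rangle)_{i,j}$ with $B\in\mathcal B$ and $\|f\|,\|g\|\leq1$. Its support function at $(c_{ij})$ is $\ell$, so \eqref{eq:support} places the array $(\mu^{i+j})$ in $2640\,\overline{\mathcal S}$. Because $\mathcal S=-\mathcal S$, the origin is in the relative interior of $\mathcal S$, and so $2640\,\overline{\mathcal S}\subseteq3600\,\mathcal S$. We therefore have a finite convex combination
\[
 \mu^{i+j}=3600\sum_lt_l\langle(B_l^\top)^jB_l^if_l,g_l\rangle\quad\forall i,j\in\{0,\dots,N\}.
\]
Take $B:=\bigoplus_lB_l$, $f:=60(\sqrt{t_l}f_l)_l$ and $g:=60(\sqrt{t_l}g_l)_l$.
\end{proof}

\section{Gearhart--Koshy Acceleration without Step Lengths}\label{s:main}
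In this section, we prove the lower bound and give a method which matches it. We begin with two instances which have the same search line and very different solutions, both close to that line. Fix $c:=10^{-11}$. No attempt has been made to optimise this constant.

\begin{lemma}\label{l:pair}
Let $N\geq1$, $\varepsilon,\tau\in(0,1]$ and $0<\gamma\leq c\tau\varepsilon^2N^{-\nu}$. Then there exist products $T_1,T_2$ of $n$ linear orthogonal projectors on a Euclidean space $X$, and vectors $r,x_1^*,x_2^*\in X$, such that the following hold for $\iota\in\{1,2\}$.
\begin{enumerate}[(a)]
\item $\|T_\iota\|\leq1-\gamma$ and $(I-T_\iota)x_\iota^*=r$.
\item $\dist(x_\iota^*,\R r)\leq\varepsilon\|x_\iota^*\|$ and $0<2\|x_2^*\|\leq\tau\|x_1^*\|$.
\item $(T_1^\top)^jT_1^ir=(T_2^\top)^jT_2^ir$ for all $i,j\in\{0,\dots,N\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta$ be as in Lemma~\ref{l:block}, and set $\lambda:=2\gamma$, $\alpha:=\varepsilon/61$, $\rho:=\tau/4$ and $b:=8/\beta$. Since $1\leq b\leq160N^\nu$, the assumption on $\gamma$ implies
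\begin{equation}\label{eq:small}
 20000\,\frac b\alpha\leq\frac{\alpha\rho}\lambda.
\end{equation}
In particular, $4\gamma\leq\beta/2$. Let $B,f,g$ be given by Lemma~\ref{l:block} with $\mu:=1-4\gamma$. Then $\mu\oplus B\in\Cl_n(4\gamma)$. Since $\|B\|\leq1-\beta/4$, the operator $D:=(I-B)/2$ satisfies $\|D^{-1}\|\leq b$. Define
\[
 B_1:=\tfrac12(\mu\oplus B)+\tfrac12I,\qquad v:=(1,\alpha f),\qquad u:=(\alpha,-g),
\]
so that $I-B_1=\lambda\oplus D$. By Lemma~\ref{l:block}, $u$ is orthogonal to $(\mu\oplus B^\top)^j(\mu\oplus B)^iv$ for all $i,j\leq N$. Expanding powers of $B_1$ gives
\begin{equation}\label{eq:orth}
 \langle(B_1^\top)^jB_1^iv,u\rangle=0\quad\forall i,j\in\{0,\dots,N\}.
\end{equation}

With $s:=(1-\rho)/\alpha$, set
\[
 e_1:=\Bigl(\frac1\lambda,\ \alpha D^{-1}f\Bigr),\qquad e_2:=\Bigl(\frac\rho\lambda,\ D^{-1}(\alpha f+sg)\Bigr).
\]
Then $(I-B_1)e_1=v$ and $(I-B_1)e_2=v-su$. The second components of $e_1$ and $e_2$ have norm at most $120b/\alpha$. By \eqref{eq:small}, we have
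\[
 \langle u,e_2\rangle\geq\frac{\alpha\rho}\lambda-\frac{7200\,b}\alpha\geq\frac{12800}\alpha,
 \quad\text{and hence}\quad
 \sigma:=\frac s{\langle u,e_2\rangle}\in\Bigl(0,\frac1{12800}\Bigr].
\]
Let $G_1:=I$ and $G_2:=I-2\sigma uu^\top$. Since $\|u\|^2\leq3601$, we have $0\leq G_2\leq I$. The operator
\[
 B_2:=\tfrac12(\mu\oplus B)+\tfrac12G_2=B_1-\sigma uu^\top
\]
satisfies $(I-B_2)e_2=v$. By Proposition~\ref{p:class}(a) and (b), both $B_1$ and $B_2$ belong to $\Cl_n(2\gamma)$. Moreover, the constructions in that proof give the same $X$ and $V$ for both, namely
\[
 Vx=\tfrac1{\sqrt2}\bigl(V_0x,(x,0)\bigr),\qquad W_\iota=W_0\oplus P_{L(G_\iota)},
\]
where $V_0,W_0$ belong to $\mu\oplus B$. Set $T_\iota:=VV^\top W_\iota$, $r:=Vv$ and $x_\iota^*:=Ve_\iota$.

(a):~This follows from \eqref{eq:dilation}.

(b):~By \eqref{eq:small}, the second components of $e_1$ and $e_2$ have norm at most $\alpha\rho/\lambda$. Consequently,
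\[
 \Bigl\|e_1-\frac1\lambda v\Bigr\|\leq\frac{61\alpha}\lambda\leq\varepsilon\|e_1\|,\qquad
 \Bigl\|e_2-\frac\rho\lambda v\Bigr\|\leq\frac{61\alpha\rho}\lambda\leq\varepsilon\|e_2\|,\qquad
 0<2\|e_2\|\leq\frac{4\rho}\lambda\leq\tau\|e_1\|.
\]

(c):~On $u^\perp$, we have $B_2=B_1$ and $B_2^\top=B_1^\top$. By \eqref{eq:orth} and induction, the vectors $(B_\iota^\top)^jB_\iota^iv$ with $i,j\leq N$ do not depend on $\iota$ and lie in $u^\perp$. If $x\in u^\perp$, then $(x,0)\in L(G_1)\cap L(G_2)$, and so $W_1^\top Vx=W_2^\top Vx$. The claim now follows from \eqref{eq:dilation}.
\end{proof}

\begin{theorem}[Lower bound for sweep methods]\label{th:lower}
Let $n\geq2$, $N\geq1$, $\varepsilon,\tau\in(0,1]$ and $0<\gamma\leq c\tau\varepsilon^2N^{-\nu}$. Then there is a dimension $d$ with the following property. For every sweep method in $\R^d$ with $N$ sweeps, there are $n$ affine subspaces with gap $\gamma$, meeting in a single point $x^*\neq0$, for which the first Gearhart--Koshy iterate $x_1$ and the output $y$ of the method satisfy
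\[
 \|x_1-x^*\|\leq\varepsilon\|x^*\|\qquad\text{and}\qquad
 \mathbb P\bigl(\|y-x^*\|\geq(1-\tau)\|x^*\|\bigr)\geq\tfrac13.
\]
\end{theorem}
\begin{proof}
Take the objects in Lemma~\ref{l:pair}. Let $T$ be the direct sum of $J$ copies of $T_1\oplus T_2$, acting on $(X\times X)^J=\R^d$. It is the sweep through $n$ linear subspaces $L_1,\dots,L_n$. Denote
\[
 z_1:=\bigl((x_1^*,0),0,\dots,0\bigr),\qquad z_2:=\bigl((0,x_2^*),0,\dots,0\bigr).
\]
For $\iota\in\{1,2\}$ and a uniformly random orthogonal matrix $O$, consider the instance $M_i:=O(z_\iota+L_i)$. By Lemma~\ref{l:pair}(a) and (b), it has gap $\gamma$, intersection $\{Oz_\iota\}$ and $E_1\leq\varepsilon\|z_\iota\|$. Its sweep is
\[
 Q(x)=OTO^\top x+O\xi_0,\quad\text{where }\xi_0:=(I-T)z_\iota.
\]
Thus Lemma~\ref{l:sim} applies. We show that the total variation distance between the laws of $\Gamma$ for $\iota=1$ and $\iota=2$ tends to zero as $J\to\infty$.

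The entries of $\Gamma$ are of three kinds. The entries $\langle T^i\xi_0,T^j\xi_0\rangle$ are deterministic, and are the same for both instances by Lemma~\ref{l:pair}(c). The entries
\[
 \langle T^i\xi_0,T^j\xi_l\rangle=\langle(T^\top)^jT^i\xi_0,\xi_l\rangle\quad(l\geq1)
\]
form a centred Gaussian vector $\chi_\iota$ which is a function of $\eta_1$. By Lemma~\ref{l:pair}(c), its covariance does not depend on $\iota$. The remaining entries are linear functions of the matrix $\Sigma$ in \eqref{eq:wishart}, and these functions do not depend on $\iota$.

Let $\Sigma_0:=\Sigma-\eta_1\eta_1^\top$. This matrix is independent of $\eta_1$, so $(\chi_1,\Sigma_0)$ and $(\chi_2,\Sigma_0)$ have the same law. For $J>q+2$, it has the Wishart density proportional to $\det(H)^{(J-q-2)/2}e^{-\tr H/2}$ on positive definite matrices $H$. For fixed $\eta\in\R^q$, the density of $\Sigma_0+\eta\eta^\top$ divided by that of $\Sigma_0$, evaluated at $\Sigma_0$, is
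\[
 \max\{1-\eta^\top\Sigma_0^{-1}\eta,\,0\}^{(J-q-2)/2}\,e^{\|\eta\|^2/2}.
\]
Since $q$ is fixed and $\Sigma_0/J\to I$ in probability, this ratio tends to $1$ in probability. Hence the total variation distance between $\Sigma_0+\eta\eta^\top$ and $\Sigma_0$ tends to zero. Conditioning on $\eta_1$ and using dominated convergence, the same is true of $(\chi_\iota,\Sigma)$ and $(\chi_\iota,\Sigma_0)$. This proves the assertion about $\Gamma$.

Fix $J$, independently of the method, so that the distance is at most $1/3$. By Lemma~\ref{l:sim}(b), the two laws of $y$ are also within $1/3$ of each other. Therefore
\[
 \mathbb P_1(\|y\|\leq\tau\|z_1\|)+\mathbb P_2(\|y\|>\tau\|z_1\|)\geq\tfrac23,
\]
where the subscript is $\iota$. The first event implies $\|y-Oz_1\|\geq(1-\tau)\|z_1\|$. By Lemma~\ref{l:pair}(b), the second implies $\|y-Oz_2\|\geq\|z_2\|$. One of the two has probability at least $1/3$, and this remains so for some fixed value of $O$.
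\end{proof}

The following method shows that Theorem~\ref{th:lower} is sharp. Its defining equation is a weighted sum of the Galerkin and minimal residual conditions, which correspond to minimal polynomial and reduced rank extrapolation \cite{Sidi}. It does not require knowledge of $\gamma$.

\begin{algorithm}[Extrapolation from $N$ sweeps]\label{a:ext}
Set $\beta:=72N^{-\nu}$.
\begin{enumerate}[1.]
\item Compute $r_j:=Q^{j+1}(0)-Q^j(0)$ for $j=0,\dots,N-1$.
\item Return the point $y\in\K_{N-1}$ which satisfies
\begin{equation}\label{eq:PG}
 \langle r-Ay,(\beta I+A)z\rangle=0\quad\forall z\in\K_{N-1}.
\end{equation}
\end{enumerate}
\end{algorithm}

Since $r_j=(Q')^jr$, the vectors $r_0,\dots,r_{N-2}$ span $\K_{N-1}$ and $Ar_j=r_j-r_{j+1}$. Step~2 thus needs no further sweeps. By \eqref{eq:coercive}, we have $\langle Az,(\beta I+A)z\rangle\geq\beta\gamma\|z\|^2$ on $\K_{N-1}$, so \eqref{eq:PG} has exactly one solution.

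\begin{theorem}[Upper bound for sweep methods]\label{th:upper}
Let $n\geq2$ and $N\geq5$. On every instance with gap $\gamma$, the output of Algorithm~\ref{a:ext} satisfies
\[
 \|y-x^*\|\leq9\,(\gamma N^\nu)^{-1/2}\,E_{\lfloor N/2\rfloor}.
\]
\end{theorem}
\begin{proof}
Set $k:=\lfloor N/2\rfloor$ and $K:=N-k-1$, so that $K\geq\max\{2,N/3\}$. By the symmetries of $\Pi$, there is a real polynomial $F$ of degree $K$ with $F_{nK}(\omega)=F(\omega^n)$. On the complexification of $M_1'\times\dots\times M_n'$, consider
\[
 Z(v_1,\dots,v_n):=(P_{M_1'}v_n,P_{M_2'}v_1,\dots,P_{M_n'}v_{n-1}).
\]
This is a compression of a unitary cyclic shift, whose eigenvalues are the $n$th roots of unity, so its numerical range lies in $\Pi$. The operator $Z^n$ is block diagonal, and its last block is the restriction of $Q'$ to $M_n'$. Proposition~\ref{p:faber}(b), applied to $Z$ and to the scalar $1$, gives
\[
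 \|F(Q')v\|\leq2\|v\|\quad\forall v\in M_n',\qquad|F(1)|\leq2.
\]
Since $\beta\geq2(2/K)^\nu$, \eqref{eq:corner} shows that $1+\beta=\Psi(e^{s/n})^n$ for some $s\geq2/K$. By Proposition~\ref{p:faber}(a), $a:=F(1+\beta)\geq e^2-1>6$.

Let $z$ be the point of $\K_k$ nearest to $x^*$, and define
\[
 p(t):=\frac{\beta\,(a-F(t))}{(a-F(1))(1+\beta-t)},\qquad w:=p(Q')Q'(x^*-z).
\]
Here $p$ is a polynomial of degree $K-1$ with $p(1)=1$, so $w\in x^*-\K_{N-1}$ by \eqref{eq:krylov}. Since $Q'(x^*-z)\in M_n'$ has norm at most $E_k$, we have
\[
 \|(\beta I+A)w\|\leq\beta\,\frac{a+2}{a-2}\,E_k\leq2\beta E_k.
\]
Let $e:=x^*-y$. Then $Ae=r-Ay$ and $e-w\in\K_{N-1}$, so \eqref{eq:PG} yields
\[
 \beta\langle Ae,e\rangle+\|Ae\|^2=\langle Ae,(\beta I+A)w\rangle\leq\|Ae\|^2+\beta^2E_k^2.
\]
Together with \eqref{eq:coercive}, this gives $\gamma\|e\|^2\leq\beta E_k^2$, which completes the proof.
\end{proof}

To combine the bounds, let $\Lambda_{n,k}(\gamma,N)$ be the infimum of the numbers $\Lambda$ with the following property: in every dimension, some method with $N$ sweeps achieves $\|y-x^*\|\leq\Lambda\|x_k-x^*\|$ with probability greater than $2/3$ on each instance having $n$ subspaces and gap $\gamma$.

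\begin{corollary}[The cost of omitting the step lengths]\label{cor:main}
Let $n\geq2$, $N\geq5$, $1\leq k\leq N/2$ and $0<\gamma N^\nu\leq c/2$. Then
\[
 \sqrt{c/8}\;(\gamma N^{1+2/n})^{-1/2}\leq\Lambda_{n,k}(\gamma,N)\leq9\,(\gamma N^{1+2/n})^{-1/2}.
\]
The same bounds hold if $x_k$ is replaced by the point in Theorem~\ref{th:HR}.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:lower} with $\tau=1/2$ and $\varepsilon^2=2\gamma N^\nu/c$. By \eqref{eq:sandwich}, no factor below $1/(2\varepsilon)$ is achievable. The upper bound follows from Theorem~\ref{th:upper} and \eqref{eq:sandwich}.
\end{proof}

In particular, as $\gamma\to0$, order $\gamma^{-n/(n+2)}$ sweeps are necessary and sufficient to match $x_1$ within a fixed factor. By Theorem~\ref{th:upper}, this order of sweeps already halves the error on every instance with gap $\gamma$. In the worst case, imitating one line search is therefore no cheaper, up to a constant, than halving the error with no line search at all.

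\section{Acceleration with a Feasible Point}\label{s:feasible}
By \eqref{eq:tk}, a single feasible point $m$ defeats the lower bound of the previous section. One might hope that $m$ could be used in ways that $\Delta$ cannot, so that better schemes would exist for linear subspaces than for affine ones. Note that a method which knows $m$ also knows $\Delta$, since Pythagoras' theorem gives $\Delta(x)=\|x-m\|^2-\|Q(x)-m\|^2$. In this section, we show that it has little else to exploit.

\begin{theorem}[Lower bound with a feasible point]\label{th:feasible}
Let $M_1,\dots,M_n\subseteq\R^{d_0}$ be any instance, let $m\in M$ with $R:=\|m-x^*\|>0$, and let $J\geq q:=(N+1)d_0$. For a uniformly random orthogonal matrix $O$ on $\R^{Jd_0}$, consider the subspaces $O(M_i\times(M_i')^{J-1})$. If a sweep method with $N$ sweeps is also given the feasible point $O(m,0)$, then its output satisfies
\[
 \mathbb E\|y-O(x^*,0)\|^2\geq\Bigl(1-\frac qJ\Bigr)\frac{E_N^2R^2}{E_N^2+R^2}.
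\]
\end{theorem}
\begin{proof}
Let $T$ be the direct sum of $J$ copies of $Q'$ and let $\xi_0:=(m,0)$. The sweep is $x\mapsto O\xi_0+OTO^\top(x-O\xi_0)$, so Lemma~\ref{l:sim} applies. Since $r=m-Q'm$, the vectors $m,Q'm,\dots,(Q')^Nm$ span $\R m+\K_N$. By Lemma~\ref{l:sim}(a), there exist $t\in\R$, $z\in\K_N$ and a linear map $H\colon\R^q\to\R^{d_0}$, all random, such that
\[
 O^\top y=(tm+z,0)+h,\quad\text{where }h:=(H\eta_1,\dots,H\eta_J).
\]
Denote $\ell:=\eta_1^\top\Sigma^{-1}\eta_1\in[0,1]$. Then $\|H\eta_1\|^2\leq\ell\,\tr(H\Sigma H^\top)=\ell\|h\|^2$. With $b:=x^*-tm-z$, it follows that
\[
 \|y-O(x^*,0)\|^2\geq\|b\|^2-2\sqrt\ell\,\|b\|\|h\|+\|h\|^2\geq(1-\ell)\|b\|^2.
\]
As $m-x^*\in M'$ is orthogonal to $x^*$ and to $\K_N$, we have
\[
 \|b\|^2=\|(1-t)x^*-z\|^2+t^2R^2\geq(1-t)^2E_N^2+t^2R^2\geq\frac{E_N^2R^2}{E_N^2+R^2}.
\]
Finally, $\sum_s\eta_s^\top\Sigma^{-1}\eta_s=q$, so $\mathbb E\ell=q/J$ by symmetry.
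\end{proof}

The enlarged instance has solution $O(x^*,0)$, and it has the same gap and the same values of $E_N$ and $R$ as the original. The last fraction is at least $\frac12\min\{E_N,R\}^2$, and it tends to $E_N^2$ as $R\to\infty$. Returning the feasible point gives error $R$, and Theorem~\ref{th:HR} gives error $E_N$ without a feasible point.

\section{Extensions to Symmetrised Operators}\label{s:sym}
Tam \cite{Tam} also derives step sizes for the symmetric sweep and, when $n=2$, for the symmetric Douglas--Rachford operator. These are
\[
 S:=P_{M_1}\cdots P_{M_{n-1}}P_{M_n}P_{M_{n-1}}\cdots P_{M_1},\qquad
 T_{\rm DR}:=\frac{I+R_{M_1}R_{M_2}}2\circ\frac{I+R_{M_2}R_{M_1}}2,
\]
where $R_{M_i}:=2P_{M_i}-I$. His formulae again use intermediate points, and omitting them again has a polynomial cost.

\begin{corollary}
Theorems~\ref{th:lower} and~\ref{th:upper} hold with $\nu=2$ when $Q$ is replaced by $S$ (for any $n\geq2$) or by $T_{\rm DR}$, and $M$ is replaced by the fixed point set of that operator.
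\end{corollary}
\begin{proof}
With $P_i:=P_{M_i'}$, the linear parts are $S'=Q'^\top Q'$ and
\[
 T_{\rm DR}'=P_1P_2P_1+(I-P_1)(I-P_2)(I-P_1).
\]
Both are symmetric with spectrum in $[0,1]$. The polynomial $F$ for $n=2$ is bounded by $2$ on this interval, so the proof of Theorem~\ref{th:upper} applies.

For the lower bound, take $B_1,B_2\in\Cl_2(2\gamma)$ from the proof of Lemma~\ref{l:pair}, acting on a space $Y$. They are symmetric with $0\leq B_\iota\leq(1-2\gamma)I$. Choose $M_1':=Y\times\{0\}$ and $M_i':=L(B_\iota)$ for $i\geq2$. Then $S'=B_\iota\oplus0$ and $T_{\rm DR}'=B_\iota\oplus B_\iota$. With $r:=(v,0)$ and $x_\iota^*:=(e_\iota,0)$, either pair of operators satisfies (a)--(c) of Lemma~\ref{l:pair}. Both constructions commute with direct sums and rotations, so the proof of Theorem~\ref{th:lower} applies.
\end{proof}

\section{An Explicit Example}\label{s:example}
The constant in Theorem~\ref{th:lower} is very small, and we have not estimated the dimension. For two subspaces, and for methods whose queries lie in the span of the earlier answers, the same effect occurs in dimension $2N$ with moderate constants.

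Let $N\geq2$, $\varepsilon\in(0,1]$ and $a\in\{N,3N\}$. Index the coordinates of $\R^N$ by $0,\dots,N-1$, and define the symmetric tridiagonal matrix $H_a$ by
\[
 \langle H_az,z\rangle=\sum_{j=0}^{N-2}(z_j-z_{j+1})^2+\frac{z_{N-1}^2}{a-N+1}.
\]
Set $W:=\operatorname{diag}(N/\varepsilon^2,1,\dots,1)$, $A_a:=\frac14W^{-1/2}H_aW^{-1/2}$ and $e_a:=W^{1/2}(a-j)_j$. Then $0<A_a\leq I$. Consider
\[
 M_1:=(e_a,0)+L(I-A_a),\qquad M_2:=\R^N\times\{0\},
\]
which meet only in $x^*=(e_a,0)$. Identifying $M_2$ with $\R^N$, the sweep acts on it as $z\mapsto z-A_az+A_ae_a$.

Since $H_a$ maps $(a-j)_j$ to the first coordinate vector, $r=A_ae_a$ is a multiple of that vector and does not depend on $a$. The Gearhart--Koshy step therefore removes the first coordinate of the error, leaving
\[
 \|x_1-x^*\|^2=\sum_{j=1}^{N-1}(a-j)^2\leq Na^2\leq\varepsilon^2\|x^*\|^2.
\]
On the other hand, the $j$th query of a method of the stated kind is supported on the first $j-1$ coordinates, and $a$ affects only the last diagonal entry of $A_a$. The first $N$ answers are thus the same for both values of $a$. As $\|e_{3N}\|\geq3\|e_N\|$, no point has relative error below $1/2$ for both instances. Finally, $(H_a^{-1})_{jj}=a-j$, so $\tr A_a^{-1}\leq24N^2/\varepsilon^2$ and the Friedrichs angle satisfies
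\[
 \sin\theta=\lambda_{\min}(A_a)^{1/2}\geq\frac\varepsilon{5N}.
\]
Hence two projections and formula \eqref{eq:tk} bring the relative error down to $\varepsilon$, whereas $N\geq\varepsilon/(5\sin\theta)$ sweeps of such a method cannot be guaranteed to bring it below $1/2$.

\end{document}
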